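\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lplus}{\Lambda_+}
\newcommand{\err}{\operatorname{err}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title{The Gaussian kernel on almost isometric copies of circles, spheres and Grassmannians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Gaussian kernel $\exp(-\lambda d^2)$ is never positive definite on a space containing an isometric circle, such as a sphere, a projective space or a Grassmannian. We determine how much the metric $d$ has to change for this obstruction to disappear. On the unit circle, and on unit spheres of every dimension, the least relative change is $\exp(-\pi^2\lambda/2)$ up to absolute constants. On the Grassmannian of $k$-planes in $\R^n$ it is $\exp(-\pi^2\lambda/(2n+4))$ up to powers of $\lambda$, whatever the value of $k$. For $n\geq3$ this is exponentially more than the embedded circle accounts for. Once $n$ exceeds a constant times $\lambda^2$, the least change is of order $1/\lambda$.
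\end{abstract}

\section{Introduction}
Directions and subspaces are common types of non-Euclidean data. To use kernel methods on them one needs a positive definite (PD) kernel, and the first candidate is the Gaussian kernel $\exp(-\lambda d^2)$ of the geodesic distance $d$.

This candidate fails. Among complete Riemannian manifolds, it is PD for all $\lambda$ only on Euclidean spaces \cite{FLH,Jay}. Da Costa, Mostajeran and Ortega \cite{DMO} show that it is PD for no $\lambda$ on a space containing an isometric circle (see also \cite{Wood,Gneiting}). Their examples are spheres, projective spaces and Grassmannians. The conclusion has since been extended to closed manifolds that are not simply connected \cite{Li}, and to non-Euclidean symmetric spaces, with some low-dimensional cases treated numerically \cite{DMOS}.

The usual remedy is to change the metric. The chordal metric on a sphere and the projection metric on a Grassmannian have PD Gaussian kernels \cite{Jay}, but they distort distances by a factor $\pi/2$. Another remedy is the heat kernel \cite{Bor}, which on the circle amounts to a relative change of order $1/\lambda$ in the distance. We ask for the least relative change that works at a given $\lambda$. Equivalently, we ask how far the word `isometric' can be weakened in \cite{DMO}. That some weakening is possible follows from the continuity of eigenvalues, as used in \cite{Li}, but we know of no earlier quantitative lower bound.

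We give matching upper and lower bounds for all three families of examples in \cite{DMO}. On spheres, the embedded circle is the whole obstruction. On projective spaces and Grassmannians there is a much larger one, which grows with the dimension.

Section \ref{s:ker} gives a way to repair a kernel that is nearly PD. Section \ref{s:gauss} recalls known facts and defines the quantity we study. Section \ref{s:sph} treats circles and spheres, with a lower bound that applies to every closed manifold, and Section \ref{s:gr} treats projective spaces and Grassmannians.

\section{Kernels}\label{s:ker}
\begin{definition}
A symmetric map $K:X\times X\to\R$ is PD if $K(\mu,\mu)\geq0$ for every finitely supported signed measure $\mu$ on $X$, where $K(\mu,\nu):=\iint K\,d\mu\,d\nu$.
\end{definition}
Equivalently, $K(x,y)=\langle\gamma(x),\gamma(y)\rangle$ for some map $\gamma$ into a Hilbert space. Sums, products and pointwise limits of PD kernels are PD, and so is the Gaussian kernel of a Hilbert space \cite{BCR,Sch}.

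\begin{proposition}\label{repair}
Let $Q(x,y)=\langle\gamma(x),\gamma(y)\rangle$ with $|\gamma|\leq1/2$. There is a map $\Gamma$ from $X$ to a Hilbert space, with $|\Gamma(x)-\Gamma(y)|\leq|\gamma(x)-\gamma(y)|$, such that the following holds. If $\Theta$ and $\Theta Q+E$ are PD and $t\geq1$, then
$$(\Theta+E)(x,y)\,\exp\big(-t|\Gamma(x)-\Gamma(y)|^2\big)$$
is PD.
\end{proposition}
\begin{proof}
Take $\Gamma=\bigoplus_{j\geq1}(2j)^{-1/2}\gamma^{\otimes j}$. The bound on $\Gamma$ follows from $|\gamma(x)^{\otimes j}-\gamma(y)^{\otimes j}|\leq j2^{1-j}|\gamma(x)-\gamma(y)|$ and $\sum_j\frac j2 4^{1-j}=\frac89$. As $2\langle\Gamma(x),\Gamma(y)\rangle=-\log(1-Q(x,y))$, we have
$$\exp\big(-|\Gamma(x)-\Gamma(y)|^2\big)=\frac{w(x)w(y)}{1-Q(x,y)},\qquad w=e^{-|\Gamma|^2}.$$
The case $t=1$ now follows from the identity
$$\frac{\Theta+E}{1-Q}=\Theta+(\Theta Q+E)\sum_{j\geq0}Q^j.$$
For $t>1$, multiply by the PD kernel $\exp(-(t-1)|\Gamma(x)-\Gamma(y)|^2)$. \qed
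\end{proof}

On Grassmannians we will measure the error term $E$ with a Lipschitz version of the classical norm of factorisation through Hilbert space \cite{Pis}. Bounding this norm is a quantitative way of writing $E$ as a difference of PD kernels, a property studied in \cite{DMOS2}.

\begin{definition}
Let $X$ be a metric space and $0<v\leq1$. For a map $\alpha$ from $X$ to a Hilbert space put $[\alpha]_v^2:=\sup|\alpha|^2+v\operatorname{Lip}(\alpha)^2$. For $F:X\times X\to\R$ put
$$\|F\|_v:=\inf\{[\alpha]_v[\beta]_v:\ F(x,y)=\langle\alpha(x),\beta(y)\rangle\}.$$
\end{definition}
\begin{proposition}\label{norm}
$\|\cdot\|_v$ satisfies the triangle inequality, for sums and for Riemann integrals. Moreover $\|FF'\|_v\leq2\|F\|_v\|F'\|_v$ and $\|F\|_1\leq v^{-1}\|F\|_v$.
\end{proposition}
\begin{proof}
For sums, rescale so that $[\alpha]_v=[\beta]_v$ and take direct sums. A bound on $\|F\|_v$ survives pointwise limits, as one sees by taking a convergent subnet of the joint Gram kernels of $\alpha$ and $\beta$ on $X\sqcup X$. This gives the case of integrals. For products use $[\alpha\otimes\alpha']_v^2\leq2[\alpha]_v^2[\alpha']_v^2$. The last inequality is immediate. \qed
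\end{proof}

\section{The Gaussian kernel}\label{s:gauss}
Let $(X,d)$ be a metric space. Following \cite{DMO}, $\Lplus(X,d)$ denotes the set of $\lambda>0$ for which $\exp(-\lambda d^2)$ is PD. It is closed under addition. Our starting point is the following result.

\begin{theorem}[Da Costa, Mostajeran and Ortega \cite{DMO}]\label{dmo}
If a circle with its intrinsic metric embeds isometrically into $X$, then $\Lplus(X,d)=\varnothing$.
\end{theorem}

\begin{definition}
A metric $\rho$ on $X$ has relative error $\epsilon$ if $|\rho-d|\leq\epsilon d$. Write
$$\err(X,\lambda):=\inf\{\epsilon>0:\ \lambda\in\Lplus(X,\rho)\text{ for a metric $\rho$ of relative error }\epsilon\}.$$
\end{definition}
If $\epsilon\leq1$, the kernel $K=\exp(-\lambda\rho^2)$ of such a metric satisfies
\begin{equation}\label{sand}
\exp(-\lambda(1+\epsilon)^2d^2)\leq K\leq\exp(-\lambda(1-\epsilon)^2d^2).
\end{equation}
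Our lower bounds on $\epsilon$ hold for all PD kernels satisfying (\ref{sand}). Our upper bounds produce genuine metrics.

\begin{proposition}\label{basic}
(i) If $Y$ embeds isometrically into $X$, then $\err(Y,\lambda)\leq\err(X,\lambda)$.\\
(ii) $\err(X,j\lambda)\leq\err(X,\lambda)$ for integers $j\geq1$.\\
(iii) Suppose $d(x_i,x_j)=|i-j|h$ for $i,j\in\{-1,0,1\}$, and let $\mu=\delta_{x_{-1}}-2\delta_{x_0}+\delta_{x_1}$. Then (\ref{sand}) implies $K(\mu,\mu)\leq32\lambda\epsilon h^2+16\lambda^2h^4$.
\end{proposition}
\begin{proof}
For (i) restrict the metric, and for (ii) take powers of the kernel. For (iii), apply $1-y\leq e^{-y}\leq1-y+y^2/2$ to
$$K(\mu,\mu)\leq6-8e^{-\lambda(1+\epsilon)^2h^2}+2e^{-4\lambda(1-\epsilon)^2h^2}.$$
\qed
\end{proof}

We will compare the Gaussian with its periodisation. Put
$$G_\lambda(x):=\exp(-\lambda\arccos^2x),\qquad W_\lambda(\cos\theta):=\sum_{l\in\mathbb Z}\exp(-\lambda(\theta+2\pi l)^2).$$
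The function $G_\lambda$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$, and $W_\lambda$ is entire.

\begin{proposition}\label{wrap}
(i) $W_\lambda(x)$ is a convergent product of factors $a+b(1+x)$ with $a,b>0$.\\
(ii) $W_\lambda\geq W_\lambda(1)G_\lambda\geq G_\lambda$ on $[-1,1]$, and $W_\lambda'(1)\leq2\lambda W_\lambda(1)$.\\
(iii) If $\lambda\geq1$, $|x|\leq1+2/\lambda$ and $x\notin(-\infty,-1]$, then $|G_\lambda(x)-W_\lambda(x)|\leq Ce^{-\pi^2\lambda}$, where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
By Poisson summation and Jacobi's triple product \cite[Ch.~21]{WW}, $W_\lambda(x)$ is a positive multiple of $\prod_{j\geq1}(1+2q^{2j-1}x+q^{4j-2})$, where $q=e^{-1/(4\lambda)}$. This gives (i). Part (ii) follows from
$$W_\lambda(\cos\theta)=e^{-\lambda\theta^2}\sum_le^{-4\pi^2\lambda l^2}\cosh(4\pi\lambda l\theta)$$
and $G_\lambda'(1)=2\lambda$.

For (iii), write $x=\cos(a+ib)$ with $0\leq a<\pi$. Since $|x|^2=\cos^2a+\sinh^2b$, we have $b^2\leq(\pi-a)^2+8/\lambda$. For $l\neq0$ we have $|a+2\pi l|\geq(2|l|-1)\pi+(\pi-a)$. Hence $\operatorname{Re}(a+ib+2\pi l)^2\geq(2|l|-1)^2\pi^2-8/\lambda$, and we sum over $l\neq0$. \qed
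\end{proof}

Finally, we need to round off the corner that the distance has at the cut locus. For $0<v\leq1$ put
$$x_v:=v+(1-v)x,\qquad\phi_v(\theta):=\arcsin(\sqrt{1-v}\,\sin\theta),\quad0\leq\theta\leq\pi/2.$$
Then $\cos^2\phi_v(\theta)=(\cos^2\theta)_v$ and $\cos2\phi_v(\theta)=(\cos2\theta)_v$. For $v<1$ the function $\phi_v$ is increasing and concave, because $(\phi_v')^2=1-v/(\cos^2\theta)_v$. As $\phi_v(\pi/2)=\pi/2-\arcsin\sqrt v$, it follows that
\begin{equation}\label{round}
(1-\sqrt v)\theta\leq\phi_v(\theta)\leq\theta.
\end{equation}

\section{The Gaussian kernel on circles and spheres}\label{s:sph}
It is classical that a PD function which is smooth at the origin cannot have a corner elsewhere. Our first lower bound is a quantitative form of this principle, and it uses six points.

\begin{theorem}\label{lower}
Let $X$ be a complete Riemannian manifold in which two points at distance $\ell$ are joined by more than one minimising geodesic. There is $c>0$ such that
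$$\err(X,\lambda)\geq c\,e^{-\ell^2\lambda/2}\quad\text{for all }\lambda>0.$$
Every closed connected manifold of positive dimension has two such points.
\end{theorem}
\begin{proof}
Let $\Sigma$ be the compact set of unit speed minimising geodesics from the first point to the second. Fix $\sigma_0\in\Sigma$ and extend it to $\R$. On $\Sigma$, define $f(\sigma)=\langle\dot\sigma(0),\dot\sigma_0(0)\rangle$ and $g(\sigma)=\langle\dot\sigma(\ell),\dot\sigma_0(\ell)\rangle$. The first variation formula for the distance gives, for $i,j\in\{-1,0,1\}$ and $h\downarrow0$,
\begin{equation}\label{var}
d(\sigma_0(ih),\sigma_0(\ell+jh))=\ell+hm_{ij}+o(h),\qquad m_{ij}=\min_\Sigma(jg-if).
\end{equation}
When $\Sigma=\{\sigma_0\}$ we have $m_{01}=1$, so the distance can be increased. Two points realising the diameter of a closed manifold therefore satisfy the hypothesis.

Let $(c_{-1},c_0,c_1)=(1,-2,1)$, and write $\osc=\max_\Sigma-\min_\Sigma$. Then
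$$\kappa:=\sum_{i,j}c_ic_jm_{ij}=2\osc f+2\osc g-\osc(f+g)-\osc(f-g).$$
Both $f$ and $g$ attain their maximum only at $\sigma_0$, and $\Sigma\neq\{\sigma_0\}$. So $\max(f-g)<\max f-\min g$, which gives $\osc(f-g)<\osc f+\osc g$ and $\kappa>0$.

By Proposition \ref{basic} (ii) we may assume $\lambda\geq1$. Let $K$ be PD and satisfy (\ref{sand}). We may assume that $\lambda\epsilon$ is below any fixed constant, since otherwise the bound holds. Put $\mu=\sum c_i\delta_{\sigma_0(ih)}$ and $\nu=\sum c_j\delta_{\sigma_0(\ell+jh)}$. For $\epsilon\leq h\leq1/\lambda$, (\ref{var}) gives, uniformly in $\lambda$,
$$K(\mu,\nu)=\lambda e^{-\lambda\ell^2}\big(-2\ell\kappa h+o(h)+O(\epsilon+\lambda h^2)\big).$$
Take $h=L\epsilon$ with $L$ a large constant. For $\lambda\epsilon$ small enough we get $|K(\mu,\nu)|\geq\ell\kappa\lambda he^{-\lambda\ell^2}$. On the other hand, the Cauchy--Schwarz inequality and Proposition \ref{basic} (iii) give $|K(\mu,\nu)|\leq C\lambda\epsilon^3$. Hence $\epsilon^2\geq c^2e^{-\lambda\ell^2}$. \qed
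\end{proof}

The unit circle has $\ell=\pi$. Its bound is attained on all spheres at once.

\begin{theorem}\label{sphere}
There are absolute constants $c,C>0$ such that for all $n\geq1$ and $\lambda>0$,
$$c\,e^{-\pi^2\lambda/2}\leq\err(S^n,\lambda)\leq Ce^{-\pi^2\lambda/2}.$$
The upper bound is achieved by a metric $\rho$ with $[\lambda,\infty)\subset\Lplus(S^n,\rho)$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{lower} for $S^1$ and Proposition \ref{basic} (i). For bounded $\lambda$ the chordal metric gives the upper bound, so let $\lambda$ be large.

Put $v=e^{-\pi^2\lambda}$ and $\rho_0=2\phi_v(d/2)$. This is a metric because $\phi_v$ is increasing and concave. Let $\lambda'\in[\lambda,2\lambda]$ and $\tau=e^{-\pi^2\lambda'}\leq v$. With $x=\cos d$,
$$\exp(-\lambda'\rho_0^2)=G_{\lambda'}(x_v)=\Theta(x)+E(x),\qquad\Theta(x):=W_{\lambda'}(x_v).$$
Write $\Theta=\sum t_jx^j$ and $E=\sum e_jx^j$. Since $x$ is a PD kernel on $S^n$, so is any power series in $x$ with non-negative summable coefficients. In particular $\Theta$ is PD, by Proposition \ref{wrap} (i).

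We first bound $e_j$. Let $R=1+1/\lambda$ and $r=(1+v)/(1-v)\geq1+2v$. By Proposition \ref{wrap} (iii), $E$ is holomorphic and $O(\tau)$ on the disc $|x|\leq R$ slit along $[-R,-r]$. At a point $x=-1-s$ of the slit we have $x_v=-\cosh y$ with $y^2\leq2s\leq2/\lambda$. The jump of $E$ there has modulus
$$2\tau e^{\lambda'y^2}|\sin(2\pi\lambda'y)|\leq C\tau\lambda\sqrt s.$$
Cauchy's formula gives
$$|e_j|\leq C\tau\Big(R^{-j}+\lambda\int_{2v}^\infty\sqrt s\,e^{-(j+1)s/2}ds\Big)\leq C_1\tau b_j,$$
where $b_j:=R^{-j}+\lambda(j+1)^{-3/2}e^{-jv/2}$.

Next we bound $T_j:=t_0+\dots+t_j$ from below, using Proposition \ref{wrap} (ii). For all $j$ we have $T_j\geq\Theta(0)\geq G_{\lambda'}(0)=\tau^{1/4}$. Also $\sum jt_j\leq4\lambda\sum t_j$ and $\sum t_j\geq1$. So $T_j\geq1/2$ for $j\geq8\lambda$, by Markov's inequality.

Define $Q=\sum q_jx^j$, where $q_j=2C_1v^{3/4}b_j$ for $j<8\lambda$ and $q_j=2C_1vb_j$ for $j\geq8\lambda$. This does not depend on $\lambda'$. As $q_j$ is decreasing, the $j$-th coefficient of $\Theta Q$ is at least $q_jT_j\geq|e_j|$. Hence $\Theta Q+E$ is PD. Moreover
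$$\sum_j(1+j)q_j\leq C(\lambda^2v^{3/4}+\lambda\sqrt v)\leq C'\lambda\sqrt v.$$
Write $Q(p,p')=\langle\gamma(p),\gamma(p')\rangle$. Then $|\gamma|\leq1/2$ for large $\lambda$, and
$$|\gamma(p)-\gamma(p')|^2=2\sum_jq_j(1-x^j)\leq d^2\sum_jjq_j\leq C'\lambda\sqrt v\,d^2.$$
Take $\Gamma$ from Proposition \ref{repair}, and set
\begin{equation}\label{rho}
\rho(p,p')^2:=\rho_0(p,p')^2+\lambda^{-1}|\Gamma(p)-\Gamma(p')|^2.
\end{equation}
This is a metric by Minkowski's inequality, and its relative error is $O(\sqrt v)$ by (\ref{round}). Proposition \ref{repair} with $t=\lambda'/\lambda$ shows that $[\lambda,2\lambda]\subset\Lplus(S^n,\rho)$. Closure under addition gives $[\lambda,\infty)$. \qed
\end{proof}

We obtain the following sharp form of Theorem \ref{dmo}.

\begin{corollary}
There is an absolute constant $C$ such that for $0<\epsilon<1$ and $\lambda_\epsilon=\frac2{\pi^2}\log\frac1\epsilon$:
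\begin{enumerate}
\item If a metric space $X$ contains a copy of $S^1$ with relative error $\epsilon$, then $\Lplus(X)\subset[\lambda_\epsilon-C,\infty)$.
\item Every $S^n$ has a metric $\rho$ of relative error $\epsilon$ with $\Lplus(S^n,\rho)\supset[\lambda_\epsilon+C,\infty)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take logarithms in Theorem \ref{sphere}. \qed
\end{proof}

\section{The Gaussian kernel on projective spaces and Grassmannians}\label{s:gr}
Let $Gr(k,n)$, $1\leq k<n$, be the space of $k$-planes in $\R^n$, so that $Gr(1,n)=\R\mathbb P^{n-1}$. For two planes $A,B$ let $\theta_1\geq\dots\geq\theta_k$ be the principal angles, and put $u_i=\cos^2\theta_i$. The intrinsic metric is $d=(\sum\theta_i^2)^{1/2}$. We write $P_A$ for the orthogonal projection onto $A$, and in this section
$$\tau:=e^{-\pi^2\lambda/4},\qquad g(u):=G_{\lambda/4}(2u-1),\qquad\vartheta(u):=W_{\lambda/4}(2u-1).$$
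Thus $g(\cos^2\theta)=e^{-\lambda\theta^2}$.

We need two tools, for which we claim no novelty. The first belongs to the family of angle inequalities in \cite{ZQ}. The second comes from the Binet--Cauchy kernels \cite{WS}, and similar products appear as characters of $U(\infty)$ \cite{Voi}.

\begin{proposition}\label{tools}
(i) If $\phi$ is continuous, increasing and concave on $[0,\pi/2]$, with $\phi(0)=0$, then $d_\phi:=(\sum_i\phi(\theta_i)^2)^{1/2}$ is a metric on $Gr(k,n)$.\\
(ii) The kernel $\prod_i\vartheta(v+(1-v)u_i)$ is PD for $0\leq v\leq1$.
\end{proposition}
\begin{proof}
(i) By \cite{QZL}, every symmetric gauge function of the principal angles is a metric. In particular $\theta_1+\dots+\theta_r$ is one, for each $r\leq k$. We claim that $\sum_{i\leq r}\min(\theta_i,t)$ satisfies the triangle inequality for each $t>0$.

Suppose that $p$ angles of $(A,B)$ and $q$ angles of $(B,C)$ exceed $t$. The claim is clear if $p+q\geq r$. Otherwise, form $A'$ from $A$ by replacing its first $p$ principal vectors with their partners in $B$, and form $C'$ from $C$ likewise. As $\dim(A\cap A')\geq k-p$ and $\dim(C\cap C')\geq k-q$, the min-max principle gives $\theta_{i+p+q}(A,C)\leq\theta_i(A',C')$. The triangle inequality for $A',B,C'$ then gives
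$$\sum_{i\leq r}\min(\theta_i(A,C),t)\leq(p+q)t+\sum_{i\leq r-p-q}\big(\theta_{p+i}(A,B)+\theta_{q+i}(B,C)\big),$$
which implies the claim. Now $\phi$ is a positive mixture of the functions $\min(\cdot,t)$. So the vector $\phi(\theta(A,C))$ is weakly majorised by $\phi(\theta(A,B))+\phi(\theta(B,C))$, and we take Euclidean norms.

(ii) The $j$-th elementary symmetric function of the $u_i$ is $\tr(\wedge^jP_A\,\wedge^jP_B)$, which is PD. Hence $\prod_i(a+bu_i)$ is PD for $a,b\geq0$. Apply Proposition \ref{wrap} (i). \qed
\end{proof}

The circle $Gr(1,2)$ has radius $1/2$ and embeds in $Gr(k,n)$. It gives the lower bound $ce^{-\pi^2\lambda/8}$, which has the right exponent only for $n=2$.

\begin{theorem}\label{grass}
Fix $1\leq k<n$. As $\lambda\to\infty$,
$$\err(Gr(k,n),\lambda)=\exp\Big(-\frac{\pi^2\lambda}{2(n+2)}+O(\log\lambda)\Big).$$
\end{theorem}

In the proof $\lambda$ is large, constants may depend on $n$, and $\eta:=\tau^{2/(n+2)}$. We must show that $\lambda^{-C}\eta\leq\err(Gr(k,n),\lambda)\leq\lambda^C\eta$.

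\medskip\noindent\emph{Proof of the lower bound.}
Let $K$ be PD and satisfy (\ref{sand}) with $\epsilon\leq\eta$. By (\ref{sand}) its feature map is Lipschitz, so $K$ is continuous. Averaging, we may assume that $K$ is $O(n)$-invariant.

Fix orthonormal vectors $x,z$, and let $R_t$ be the rotation by the angle $t$ in their plane. Let $A\ni x$ and $B\perp x$ be independent uniformly random $k$-planes. For an invariant kernel $F$ define
$$\mathcal RF(t):=\E\,F(A,R_tB).$$
This does not depend on $x$ or $z$. We will see that $\mathcal R$ preserves the corner of the Gaussian kernel $K_0=e^{-\lambda d^2}$, whereas it smooths every PD kernel by $n/2-1$ derivatives.

\begin{lemma}\label{corner}
Let $I=\mathcal RK_0(0)$. Then $I\geq\lambda^{-C}\tau$, and there is a constant $\kappa>0$ such that for $|t|\leq1/\lambda$,
$$\mathcal RK_0(t)=I(1+\kappa\lambda|t|)+O(\tau\lambda^2t^2).$$
\end{lemma}
\begin{proof}
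On the compact manifold of pairs $A\ni x$, $B\perp x$, the Lipschitz function $d^2$ has minimum $\pi^2/4$. It is within $1/\lambda$ of this value with probability at least $\lambda^{-C}$, which gives the bound on $I$.

Let $(x,\mathbf A)$ and $\mathbf B$ be orthonormal frames of $A$ and $B$. Let $M=\mathbf A^T\mathbf B$, and let $s$ be the least of its $k-1$ singular values (put $s=1$ if $k=1$). We first check that $\E s^{-1}<\infty$. We may take $\mathbf A=Y(Y^TY)^{-1/2}$, where the $k-1$ columns of $Y$ are independent standard Gaussian vectors in $x^\perp$. Then
$$\det(Y^TP_BY)=\det(MM^T)\det(Y^TY),$$
with independent factors on the right. The left side is a product of independent $\chi^2$ variables with $2,\dots,k$ degrees of freedom, so its moment of order $-1/2$ is finite. It remains to note that $s\geq\det(MM^T)^{1/2}$.

Up to $O(t^2)$, the cosines of the angles between $A$ and $R_tB$ are the singular values of the square matrix $M_t$ obtained by adding the row $tz^T\mathbf B$ to $M$. Their squares exceed the corresponding eigenvalues of $M^TM$ by at most $t^2$. So the $k-1$ largest differ from those of $M$ by $O(t^2/s)$, and the ratios of the old values to the new lie in $[1-|t|/s,1]$. Also
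$$|\det M_t|=|t\langle z,y\rangle|\det(MM^T)^{1/2},$$
where $y$ is a unit vector spanning $B\cap A^\perp$. Hence the smallest singular value of $M_t$ is $|t\langle z,y\rangle|+O(t^2/s)$.

The function $\arccos^2$ is smooth on $[0,1]$, with derivative $-\pi$ at $0$. Therefore
$$d(A,R_tB)^2-d(A,B)^2=-\pi|t\langle z,y\rangle|+O(t^2/s).$$
The left side is also $O(|t|)$, so
$$K_0(A,R_tB)=K_0(A,B)\big(1+\pi\lambda|t\langle z,y\rangle|+O(\lambda^2t^2/s)\big).$$
Average over unit vectors $z\in x^\perp$, and then over $A$ and $B$, using $K_0(A,B)\leq\tau$ for the error term. \qed
\end{proof}

For small $h>0$ put $\Delta F:=\sum_{|i|\leq n}(-1)^i\binom{2n}{n+i}F(ih)$. This sends the function $\cos\omega t$ to $(2\sin(\omega h/2))^{2n}$.

\begin{lemma}\label{smooth}
$|\Delta\mathcal RK|\leq Ch^{n/2-1}(\lambda\epsilon h^2+\lambda^2h^4)$.
\end{lemma}
\begin{proof}
By Mercer's theorem, $K$ is a convex combination of kernels $\langle\xi_A,\xi_B\rangle$, where $\xi$ is an equivariant map into the unit sphere of an irreducible representation of $O(n)$. The average of $\xi_A$ over $A\ni x$ is fixed by $O(n-1)$. So it vanishes unless the representation is a space of spherical harmonics on $S^{n-1}$.

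In that case $\xi_A$ is a harmonic invariant under $O(A)\times O(A^\perp)$. It has even degree $2j$, and up to sign $\xi_A(y)=p_j(2|P_Ay|^2-1)$, where $p_j$ is the orthonormal Jacobi polynomial with parameters $(\frac{n-k}2-1,\frac k2-1)$. Call the resulting kernel $K_j$, and let $a_j$ be its weight in $K$.

Let $Z_x$ be the reproducing kernel at $x$ of the harmonics of degree $2j$, and let $N_j=Z_x(x)\asymp j^{n-2}$ be their dimension. The averages of $\xi_A$ over $A\ni x$ and over $A\perp x$ are multiples of $Z_x$. Evaluating at $x$ shows that they are $p_j(1)Z_x/N_j$ and $p_j(-1)Z_x/N_j$. Hence
$$\mathcal RK_j(t)=\frac{p_j(1)p_j(-1)}{N_j}\cdot\frac{\langle Z_x,R_tZ_x\rangle}{|Z_x|^2}.$$
The last factor is an average of functions $\cos\omega t$ with $|\omega|\leq2j$. For $j\geq1$ we have $p_j(1)=O(j^{(n-k-1)/2})$ and $p_j(-1)=O(j^{(k-1)/2})$ \cite[Ch.~IV]{Sze}, so the first factor is $O(j^{1-n/2})$. Thus
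\begin{equation}\label{freq}
|\Delta\mathcal RK|\leq C\sum_{j\geq1}a_jj^{1-n/2}\min(1,jh)^{2n}\leq Ch^{n/2-1}\sum_{j\geq1}a_j\min(1,jh)^4.
\end{equation}

Now take $A_0\ni x$ with $A_0\perp z$, and consider the unit speed geodesic $A_t=R_tA_0$. We have $K_j(A_s,A_t)=\E\cos\omega(s-t)$ for a random frequency $|\omega|\leq2j$. The Laplacian of $S^{n-1}$ is the sum of the squares of the infinitesimal coordinate rotations. In a basis adapted to $A_0$, the $k(n-k)$ rotations that move $A_0$ contribute equally to $\xi_{A_0}$, and the others annihilate it. So
$$\E\omega^2=\frac{2j(2j+n-2)}{k(n-k)}\geq cj^2.$$
For $\mu_t=\delta_{A_{-t}}-2\delta_{A_0}+\delta_{A_t}$ we have $K_j(\mu_t,\mu_t)=16\,\E\sin^4(\omega t/2)$. Using $\min(1,|\omega|h)\geq\frac{|\omega|}{2j}\min(1,jh)$, we get
$$\frac1h\int_0^hK_j(\mu_t,\mu_t)\,dt\geq c\,\E\min(1,|\omega|h)^4\geq c'\min(1,jh)^4.$$
Since $\sum_ja_jK_j(\mu_t,\mu_t)\leq K(\mu_t,\mu_t)$, Proposition \ref{basic} (iii) bounds the last sum in (\ref{freq}) as required. \qed
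\end{proof}

From $|t|=\frac1\pi\int_{\R}(1-\cos\omega t)\,\omega^{-2}d\omega$ we see that $\Delta$ sends $|t|$ to a non-zero constant times $h$. Also $K=K_0(1+O(\lambda\epsilon))$. For $h=L\epsilon$ with $L$ a large constant, Lemma \ref{corner} therefore gives
$$|\Delta\mathcal RK|\geq I\lambda(ch-C\epsilon-\lambda^Ch^2)\geq I\lambda\epsilon,$$
because $\epsilon\leq\eta$ is exponentially small. Lemma \ref{smooth} gives $|\Delta\mathcal RK|\leq C\lambda\epsilon^{n/2+2}$. So $\epsilon^{n/2+1}\geq\lambda^{-C}\tau$. \qed

\medskip\noindent\emph{Proof of the upper bound.}
For $0<v\leq1$ put
$$\Theta_v:=\prod_i\vartheta((u_i)_v),\qquad E_v:=\prod_ig((u_i)_v)-\Theta_v,\qquad D_v:=\prod_i(u_i)_v.$$
We will show that $\|E_{\eta^2}\|_1\leq\lambda^C\eta$, and then apply Proposition \ref{repair}. The plan is to express every singularity of $E_v$ through the kernels $D_w^{-1/2}$, which have explicit factorisations.

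\begin{lemma}\label{det}
$\|D_w^{-1/2}\|_v\leq Cv^{-n/4}$ for $v\leq w\leq1$.
\end{lemma}
\begin{proof}
Choose $t\in[w/4,1]$ with $w=4t/(1+t)^2$. In $L^2(\R^n)$ let
$$\alpha_A(y)=e^{-\pi(t|P_Ay|^2+|P_{A^\perp}y|^2)},\qquad\beta_B(y)=e^{-\pi(|P_By|^2+t|P_{B^\perp}y|^2)}.$$
We compute Gaussian integrals, splitting $\R^n$ into $A\cap B$, $(A+B)^\perp$ and the planes spanned by pairs of principal vectors. This gives
$$\langle\alpha_A,\beta_B\rangle=\det\big((1+t)\mathrm{Id}+(1-t)(P_B-P_A)\big)^{-1/2}=(1+t)^{-n/2}D_w^{-1/2},$$
$$\langle\alpha_A,\alpha_B\rangle=2^{-n/2}t^{-k/2}\prod_i\Big(1+\frac{1-w}w\sin^2\theta_i\Big)^{-1/2}.$$
So $|\alpha_A-\alpha_B|^2\leq|\alpha_A|^2d^2/w$, and $[\alpha]_v^2\leq Ct^{-k/2}$. In the same way $[\beta]_v^2\leq Ct^{-(n-k)/2}$. \qed
\end{proof}

Consider functions of $u\in[0,1]$ that depend on $\lambda$ and possibly on other parameters. Call such a function \emph{tame} if for each $N$ its $C^N$ norm is at most $\lambda^{C_N}$, uniformly in the other parameters. Define the kernel
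$$S(\psi_1,\dots,\psi_k):=\sum_{\sigma}\prod_i\psi_i(u_{\sigma(i)}),$$
where $\sigma$ runs over the permutations of $\{1,\dots,k\}$.

\begin{lemma}\label{sym}
Suppose that $r$ of the $\psi_i$ are tame functions times $u_v^{-1/2}$, and that the others are tame. Then $\|S(\psi_1,\dots,\psi_k)\|_v\leq\lambda^Cv^{-rn/2}$.
\end{lemma}
\begin{proof}
Let $r=0$. Then $S$ is a fixed polynomial in kernels $\sum_i\psi(u_i)=\tr\psi(P_AP_BP_A)-(n-k)\psi(0)$ with $\psi$ tame. Extend $\psi$ to a compactly supported function with polynomially bounded derivatives up to a high fixed order. Fourier inversion shows that $\tr\psi(PP'P)$, as a function of two symmetric matrices in a bounded set, has derivatives of size at most $\lambda^C$ up to any required order. Cut this function off and expand it in a Fourier series in the entries of $P$ and $P'$. Each term is a function of $P$ times a function of $P'$, so summing gives norm at most $\lambda^C$. Proposition \ref{norm} finishes this case.

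For $r>0$ use
$$u_v^{-1/2}=\frac2\pi\int_0^{\pi/2}\frac{da}{\sin^2a+u_v\cos^2a}=\frac2\pi\int_0^{\pi/2}\frac{da}{u_{w(a)}},$$
where $w(a)=1-(1-v)\cos^2a\in[v,1]$. So $S$ is an average of similar kernels whose singular factors are $1/u_{w_1},\dots,1/u_{w_r}$. Multiplying each of the $k$ arguments by $u_{w_1}\cdots u_{w_r}$ makes them all tame, and multiplies the kernel by $D_{w_1}\cdots D_{w_r}$. Now apply the case $r=0$, and apply Lemma \ref{det} $2r$ times. \qed
\end{proof}

\begin{lemma}\label{deriv}
$\|\partial_vE_v\|_v\leq\lambda^C\tau v^{-n/4}$ for $\eta^2\leq v\leq1$.
\end{lemma}
\begin{proof}
Let $\chi$ be a tame cutoff, equal to $1$ for $u\leq\lambda^{-2}/4$ and to $0$ for $u\geq\lambda^{-2}/2$. Put $f=(1-\chi)g$. Then $f$, $\sqrt uf$ and $\sqrt uf'$ are tame. We claim that
\begin{equation}\label{split}
g=f+\tau f_1+\tau\sqrt u\,f_2,\qquad\vartheta=f+\tau f_3,\qquad f_1,f_2,f_3\text{ tame}.
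\end{equation}
With $s=\arcsin\sqrt u$ we have $g=\tau e^{-\lambda s^2+\pi\lambda s}$, so we can take
$$f_1=\chi e^{-\lambda s^2}\cosh(\pi\lambda s),\qquad f_2=\chi e^{-\lambda s^2}\frac{\sinh(\pi\lambda s)}{\sqrt u},\qquad f_3=\chi\frac\vartheta\tau+(1-\chi)\frac{\vartheta-g}\tau.$$
The three functions multiplying $\chi$ are holomorphic and $O(\lambda)$ on the disc $|u|\leq\lambda^{-2}$. The function multiplying $1-\chi$ is holomorphic and bounded within distance $\lambda^{-2}/8$ of $[\lambda^{-2}/4,1]$. For the terms involving $\vartheta$, both statements follow from Proposition \ref{wrap} (iii). Cauchy's estimates now give (\ref{split}).

Substitute (\ref{split}) into $E_v$ and expand. The two terms containing only $f$ cancel. After differentiating in $v$, we obtain a fixed linear combination of kernels $\tau^{p+q}S(\psi_1,\dots,\psi_k)$ with $p+q\geq1$, in which
\begin{itemize}
\item $p$ arguments, coming from $f_1$ or $f_3$, are tame;
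\item $q$ arguments, coming from $f_2$, are tame functions times $u_v^{-1/2}$;
\item the others, coming from $f$, are tame and stay tame when multiplied by $u_v^{1/2}$.
\end{itemize}
Lemma \ref{sym} gives $\|S\|_v\leq\lambda^Cv^{-2qn/4}$. We can also write
$$S=D_v^{-1/2}S(u_v^{1/2}\psi_1,\dots,u_v^{1/2}\psi_k),$$
which exchanges the first two types of argument. Lemmas \ref{det} and \ref{sym} then give $\|S\|_v\leq\lambda^Cv^{-(2p+1)n/4}$. Since $\min(2q,2p+1)\leq p+q$, each term has norm at most $\lambda^C(\tau v^{-n/4})^{p+q}$. Finally, $\tau v^{-n/4}\leq\tau\eta^{-n/2}=\eta\leq1$. \qed
\end{proof}

Put $E=E_{\eta^2}$ and $\Theta=\Theta_{\eta^2}$. The kernel $E_1$ is a constant of size $O(\tau)$. So Lemma \ref{deriv} and Proposition \ref{norm} give
$$\|E\|_1\leq C\tau+\lambda^C\tau\int_{\eta^2}^1v^{-n/4-1}dv\leq\lambda^{C'}\eta.$$
Write $E(A,B)=\langle\alpha(A),\beta(B)\rangle$ with $[\alpha]_1^2,[\beta]_1^2\leq2\lambda^{C'}\eta$.

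Let $m$ be the mean of $\Theta$ over $Gr(k,n)^2$. As $\Theta\geq e^{-\lambda d^2}$, we have $m\geq\lambda^{-C}$. The kernel $\Theta$ is invariant and PD (Proposition \ref{tools}), so centring its feature map shows that $\Theta-m$ is PD. Let $\gamma=(2m)^{-1/2}\alpha\oplus\beta$, and let $Q$ be its Gram kernel. Since $E$ is symmetric,
$$\Theta Q+E=(\Theta-m)Q+\tfrac12\langle\alpha(A)+\beta(A),\alpha(B)+\beta(B)\rangle,$$
which is PD. Also $[\gamma]_1^2\leq\lambda^C\eta\leq1/4$.

We have $\Theta+E=\exp(-\lambda\rho_0^2)$ for the metric $\rho_0=d_{\phi_{\eta^2}}$. Define $\rho$ by (\ref{rho}). Its Gaussian kernel with parameter $\lambda$ is PD by Proposition \ref{repair}. Its relative error is at most $\lambda^C\eta$, by (\ref{round}) and the bound on $\gamma$. \qed

\medskip
The exponent in Theorem \ref{grass} tends to $0$ as $n$ grows. In high dimension, exponential accuracy is lost altogether.

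\begin{theorem}\label{high}
For all $1\leq k<n$ and $\lambda>0$,
$$\err(Gr(k,n),\lambda)\leq\frac{4\log2}{\pi^2\lambda}.$$
Conversely, there are absolute constants $c,C>0$ such that $\err(Gr(k,n),\lambda)\geq c/\lambda$ whenever $\lambda\geq1$ and $n\geq C\lambda^2$.
\end{theorem}
\begin{proof}
Let $F(\theta)=-\lambda^{-1}\log(\vartheta(\cos^2\theta)/\vartheta(1))$ and $\phi=\sqrt F$. Since $\vartheta'>0$ on $[0,1]$, the function $\phi$ is increasing on $[0,\pi/2]$, and $F''(0)>0>F''(\pi/2)$. Up to an additive constant, $\lambda F''$ is a Weierstrass function $\wp$ with real period $\pi$, translated by a non-real half-period \cite[Chs.~20--21]{WW}. As $\wp'$ vanishes only at half-periods, $F'''<0$ on $(0,\pi/2)$. The function $4\phi^3\phi''=2FF''-F'^2$ vanishes at $0$ and has derivative $2FF'''\leq0$. Hence $\phi$ is concave.

By Proposition \ref{tools}, $d_\phi$ is a metric and $\exp(-\lambda d_\phi^2)$ is PD. Proposition \ref{wrap} (ii) gives $\phi(\theta)\leq\theta$. Also $\vartheta(0)=2\sum_{l\geq0}e^{-\lambda\pi^2(l+1/2)^2}\leq2\tau\vartheta(1)$. By concavity,
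$$\frac{\phi(\theta)}\theta\geq\frac{\phi(\pi/2)}{\pi/2}\geq\frac{F(\pi/2)}{\pi^2/4}\geq1-\frac{4\log2}{\pi^2\lambda}.$$
This proves the upper bound.

For bounded $\lambda$, the lower bound follows from the embedded circle. In general, the planes containing a fixed $(k-1)$-plane form an isometric copy of $\R\mathbb P^{n-k}$, and the planes inside a fixed $(k+1)$-plane form one of $\R\mathbb P^k$. So it suffices to rule out a sequence of PD kernels $K$ on the lines in $\R^2\oplus\R^N$ that satisfy (\ref{sand}) with $\lambda\to\infty$, $\lambda\epsilon\to0$ and $\lambda^2/N\to0$.

Put $a^2=1/(\pi\lambda)$. For $0\leq j\leq3$, let $\nu_j$ be the law of the line through
$$\big(a\cos\tfrac{j\pi}4,\ a\sin\tfrac{j\pi}4,\ \sqrt{1-a^2}\,y\big),\qquad y\text{ uniform on }S^{N-1}.$$
Independent vectors with indices $i,j$ have inner product $a^2\cos\frac{(i-j)\pi}4+(1-a^2)\zeta$, where $\E e^{s\zeta}\leq e^{s^2/(2N)}$ for all real $s$. The function $\arccos^2|x|$ is Lipschitz, and equals $\pi^2/4-\pi|x|+O(x^2)$. So at such a pair,
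$$K=\tau\exp\Big(\big|\cos\tfrac{(i-j)\pi}4\big|+O(\lambda^{-1}+\lambda\epsilon+\lambda|\zeta|)\Big).$$
Here $\lambda\zeta\to0$ in probability, with bounded exponential moments. For $\nu=\sum_j(-1)^j\nu_j$ we conclude that
$$K(\nu,\nu)/\tau\to4\big(e-2e^{1/\sqrt2}+1\big)<0.$$
This is impossible for continuous PD kernels. \qed
\end{proof}

\section{Discussion}
Theorem \ref{dmo} treats spheres, projective spaces and Grassmannians alike, but the cost of getting round it differs greatly between them. On a sphere, relative error $\epsilon$ is compatible with every $\lambda\geq\frac2{\pi^2}\log\frac1\epsilon+C$, in any dimension. On $Gr(k,n)$ with $n$ fixed, the threshold is asymptotic to $\frac{2(n+2)}{\pi^2}\log\frac1\epsilon$. A parameter that serves for all $n$ must be of order at least $1/\epsilon$, already for projective spaces. In that regime the explicit kernel $\prod_i\vartheta(\cos^2\theta_i)/\vartheta(1)^k$ is optimal up to a constant factor.

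We have not determined the power of $\lambda$ in Theorem \ref{grass}, nor the transition between Theorems \ref{grass} and \ref{high}. The exponents in Theorems \ref{sphere} and \ref{grass} both equal $2\ell^2\lambda/(m+4)$, where $\ell$ is the injectivity radius and $m$ is the dimension of the set of cut points nearest to a given point. Indeed $m=0$ for spheres and $m=n-2$ for $Gr(k,n)$. We do not know whether this formula holds on every compact symmetric space.

\end{document}
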